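# Exact Penalty Functions with Monotonic Norms: No Computable Bound on the Parameter that Excludes Infeasible Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the parameter in $f+\rho\|h,g^+\|$ must be so that all stationary points are feasible, for every objective with gradient of length at most one, when the constraints may be rewritten. We allow any finite system of $C^1$ constraints in the same variables and any monotonic norm, provided that the feasible set is unchanged and the violation is at most one on a fixed box. For a set given by one regular smooth inequality, we identify the infimum of the parameter with the infimal length of a flow that restores feasibility. Our main result is that this number has no computable bound, even when it is finite. For each $n\ge 8$ and each Turing machine, we construct a regular polynomial inequality in $n$ variables for which the number is at least the machine's longest running time over all initial configurations, and is finite whenever that time is finite. This holds for minimization over $\mathbb R^n$ and over the box, and also for local minimizers in place of stationary points. On the box, a suitable nonmonotonic norm reduces the parameter to at most $1+2\sqrt n$.

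**Mathematics Subject Classification:** 90C30, 49M37, 03D35, 57R80

**Keywords:** Exact penalty function, penalty parameter, infeasible stationary point, monotonic norm, noncomputability.

## 1 Introduction

An exact penalty method replaces the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{1}$$

by the minimization over $X$ of the function of Han and Mangasarian [8],

$$P(x,\rho)=f(x)+\rho\,\phi(x),\qquad \phi(x)=\|h(x),g^+(x)\|. \tag{2}$$

Here $f,h,g$ are $C^1$ maps from $\mathbb R^n$ to $\mathbb R,\mathbb R^{m_1},\mathbb R^{m_2}$, the vector $g^+$ is the positive part of $g$, and $\|\cdot\|$ is a norm. The set $X$ is either $\mathbb R^n$ or the box $Q=[-1,1]^{n-1}\times[0,1]$, whose bounds are not penalized.

Near a solution, the size of $\rho$ is tied to the Lagrange multipliers. Under second-order sufficient conditions, Charalambous [4] and Han and Mangasarian [8] obtained exactness for all parameters above a threshold given by the multipliers. Conversely, Janesch [11] proved that exactness produces multipliers that bound $\rho$ from below. For monotonic norms and large $\rho$, the same paper excludes infeasible stationary points near a feasible point that satisfies the Mangasarian-Fromovitz condition. It also shows, with the constraint $x^3+3x^2+3=0$, that such points can persist elsewhere for every $\rho$.

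Global analyses remove these points by hypothesis. Di Pillo and Grippo [5] extended the Mangasarian-Fromovitz condition to infeasible points. Sahin et al. [16] assumed an inequality of Polyak-Łojasiewicz type for the violation, and their estimates depend on its constant. Such hypotheses depend on how the constraints are written. For instance, the cubic above becomes harmless after division by its positive quadratic factor. One is thus led to ask what parameter the *best* way of writing the constraints requires.

The existence of a function with a prescribed zero set and no other stationary points is a topological question. It goes back to Wilson [18], and it was settled for smooth Polyak-Łojasiewicz functions on $\mathbb R^n$ by Boumal, Criscitiello and Rebjock [2]; see also Sontag [17]. Our subject is the size of the parameter when a suitable function does exist.

In Section 2, Theorem 2.2 expresses the optimal parameter for monotonic norms as a length, for sets given by one regular inequality. Theorem 2.4 shows that a nonmonotonic norm keeps the parameter small on the box. Section 3 contains the main result, Theorem 3.4. In every dimension $n\ge 8$, it gives regular polynomial constraints whose optimal parameter, over monotonic norms and constraints in the same variables, is at least the running time of a prescribed Turing machine. Corollary 3.5 concludes that the finite values of this parameter have no computable bound.

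Several ideas are borrowed. Descent rates are a standard tool in exact penalization [6]. Noncomputable bounds in geometry were found by Nabutovsky [15], using undecidable triviality of fundamental groups together with control of curvature. We have no control of derivatives, so we fix the fundamental group and store the machine in the homology of a universal cover. Machines were encoded in group rings of wreath products by Grabowski [7], and the realization of matrices by cobordisms is classical [14]. The new step is to turn the degree of an inverse matrix into a lower bound for every restoring flow, and hence for the penalty parameter.

## 2 Infeasible stationary points and restoring fields

In this section we define the optimal parameter and compute it geometrically. We first fix notation.

The Euclidean norm is $|\cdot|$, the tangent cone of $X$ is $T_X(x)$, and "smooth" means $C^\infty$. A point $x\in X$ is *stationary* for $P(\cdot,\rho)$ if the directional derivative $DP(x,\rho;d)$ is nonnegative for all $d\in T_X(x)$. A norm is *monotonic* if $|u_i|\le |v_i|$ for all $i$ implies $\|u\|\le\|v\|$. All $\ell_p$ norms are monotonic.

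Let $\mathcal F$ be a nonempty proper closed subset of $X$, and let $\Omega=X\setminus\mathcal F$. A *description* of $\mathcal F$ consists of $C^1$ maps $h,g$, with any finite number of components, and a norm, such that $\mathcal F=\{x\in X\mid\phi(x)=0\}$. It is *monotonic* if its norm is, and *normalized* if $\phi\le1$ on $Q$.

The *critical parameter* $\bar\rho\in[0,\infty]$ of a description is the infimum of the numbers $\rho_0\ge0$ with the following property: for all $\rho>\rho_0$ and all $f\in C^1$ with $|\nabla f|\le1$, every stationary point of $P(\cdot,\rho)$ belongs to $\mathcal F$. The *optimal parameter* is

$$\rho^*(\mathcal F)=\inf\{\bar\rho\mid\text{normalized monotonic descriptions of }\mathcal F\}.$$

Some normalization is necessary, because multiplying the constraints by $c>0$ divides $\bar\rho$ by $c$. Ours places no bound on their derivatives.

The *descent rate* of a description is

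$$\nu=\inf_{x\in\Omega}\nu(x),\qquad \nu(x)=\max\{-D\phi(x;d)\mid d\in T_X(x),\ |d|\le1\}.$$

For a monotonic norm, $(u,v)\mapsto\|u,v^+\|$ is convex. Therefore $D\phi(x;d)$ is upper semicontinuous in $(x,d)$ and sublinear in $d$, with a locally uniform Lipschitz constant in $d$. Moreover, for $x,y$ in any given bounded set,

$$\phi(y)\ge\phi(x)+D\phi(x;y-x)-|y-x|\,\omega(|y-x|), \tag{3}$$

where $\omega$ is continuous and nondecreasing, with $\omega(0)=0$.

**Proposition 2.1.** *Every description satisfies $\bar\rho\le1/\nu$. A monotonic description satisfies $\bar\rho=1/\nu$, and for each $0<\rho<\bar\rho$ there is a point of $\Omega$ that is*

*(i) stationary for $P(\cdot,\rho)$, for some linear $f$ with $|\nabla f|\le1$;*

*(ii) a strict local minimizer of $P(\cdot,\rho)$ on $X$, for some convex $f\in C^1$ with $|\nabla f|\le1$.*

*Proof.* If $\rho\nu>1$, then at each $x\in\Omega$ some admissible direction gives $DP(x,\rho;d)\le1-\rho\nu<0$. Hence $\bar\rho\le 1/\nu$.

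Let the norm be monotonic and $\rho\nu<1$. Choose $x\in\Omega$ with $\rho\nu(x)<1$. Since $D\phi(x;d)\ge-\nu(x)|d|$ on $T_X(x)$, convex separation gives a vector $w$ with $|w|\le\nu(x)$ and $D\phi(x;d)\ge w^Td$ on $T_X(x)$. The objective $f(y)=-\rho w^Ty$ proves (i), and hence the equality. For (ii), add to it $\Theta(|y-x|)$, where

$$\Theta(t)=\int_0^t\min\{1-\rho|w|,\ 2\rho\,\omega(2s)+s\}\,ds.$$

The sum is convex and $C^1$, with gradient of length at most one. For small $t>0$ we have $\Theta(t)>\rho t\omega(t)$, so (3) gives strict local minimality. $\square$

Thus, for monotonic norms, the critical parameter is unchanged if its definition uses local minimizers instead of stationary points.

From now on, $\mathcal F=\{x\in X\mid r(x)\le0\}$, where $r$ is smooth and *regular* in the following sense:

$$0\ne-\nabla r(x)\in T_X(x)\quad\text{whenever } x\in X \text{ and } r(x)=0. \tag{R}$$

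For $X=\mathbb R^n$, this is the linear independence constraint qualification. Put

$$W=\{x\in X\mid r(x)\ge0\},\qquad \partial_0W=\{x\in X\mid r(x)=0\}.$$

A *restoring field* is a smooth unit vector field $V$, defined near $W$, such that

- $V(x)\in\operatorname{int}T_X(x)$ on $W$, and $\nabla r^TV<0$ on $\partial_0W$;
- the trajectory of $V$ from each $x\in W$ reaches $\partial_0W$, at a first time $\tau(x)<\infty$.

Its *length* is $\ell(V)=\sup_{W\cap Q}\tau$, taken as zero if $W\cap Q$ is empty. Trajectories stay in $X$ until they meet $\partial_0W$, and they meet it transversally. By the implicit function theorem $\tau$ is smooth on $W$, so $\ell(V)$ is finite.

**Theorem 2.2.** *Under (R),*

$$\rho^*(\mathcal F)=\inf\{\ell(V)\mid V\text{ is a restoring field}\},$$

*with $\inf\emptyset=\infty$. If $X=Q$, the value $\rho^*(\mathcal F)$ is approached by descriptions with the single constraint $qr\le0$, where $q$ is a polynomial positive on $Q$.*

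*Proof.* Let $V$ be a restoring field. Then $\nabla\tau^TV=-1$, and both $\tau$ and $r$ vanish to first order on $\partial_0W$. Hence $\tau/r$ extends from $\Omega$ to a smooth positive function $u$ on $\mathbb R^n$. The constraint $ur\le0$ describes $\mathcal F$, has descent rate at least one, and has violation at most $\ell(V)$ on $Q$. Dividing it by any $c>\ell(V)$ gives a normalized description with $\bar\rho\le c$. If $X=Q$, approximate $u$ in $C^1(Q)$ by a polynomial. This changes both estimates by arbitrarily small amounts.

Conversely, take a normalized monotonic description and a number $\rho>\bar\rho$, so that $\nu>1/\rho$. For $x\in X$ and $0<\nu'<\nu$, a minimizer of $\phi(y)+\nu'|y-x|$ over $X$ must be feasible, since otherwise it would have a descent direction. It follows that

$$\phi(x)\ge\nu\operatorname{dist}(x,\mathcal F). \tag{4}$$

We claim that each $x_0\in W$ has a unit vector $d\in\operatorname{int}T_X(x_0)$ such that

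$$D\phi(x;d)<-1/\rho\quad\text{for all }x\in\Omega\text{ near }x_0, \tag{5}$$

and such that $\nabla r(x_0)^Td<0$ if $r(x_0)=0$.

For $x_0\in\Omega$, this follows from the definition of $\nu$ and upper semicontinuity. For $x_0\in\partial_0W$, let $d_0=-\nabla r(x_0)/|\nabla r(x_0)|$. As $x\to x_0$ in $\Omega$, condition (R) shows that the ray $x+td_0$ reaches $\mathcal F$, without leaving $X$, at a time

$$t=(1+o(1))\,r(x)/|\nabla r(x_0)|=(1+o(1))\operatorname{dist}(x,\mathcal F).$$

By (3) and (4), $D\phi(x;d_0)\le-\phi(x)/t+o(1)\le-\nu+o(1)$. A small perturbation of $d_0$ into $\operatorname{int}T_X(x_0)$ proves the claim.

Combine these vectors by a smooth partition of unity, choosing the neighborhoods of points of $\Omega$ disjoint from $\partial_0W$. The resulting field has length at most one and does not vanish on $W$. Its normalization $V$ satisfies the first condition for a restoring field, and $D\phi(x;V(x))<-1/\rho$ on $\Omega$. The trajectory from $x$ therefore reaches $\partial_0W$ by time $\rho\phi(x)$. Hence $V$ is restoring and $\ell(V)\le\rho$. $\square$

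To bound the length from below, we follow trajectories backwards.

**Proposition 2.3.** *Let $V$ be a restoring field of length $\ell$. There is a continuous map $H:\Omega\times[0,\ell]\to\Omega$ such that $H(x,0)=x$, $H(x,\ell)\notin\operatorname{int}Q$, and every path $H(x,\cdot)$ has length at most $\ell$.*

*Proof.* Follow the trajectory of $-V$ from $x\in\Omega$. While it remains in $X$, it cannot reach $\partial_0W$, because $\nabla r^TV<0$ there. Along it, $\tau$ increases at unit rate.

If $X=\mathbb R^n$, then $\tau>\ell$ at time $\ell$, so the trajectory is outside $Q$ at that time. We take $H$ to be the flow.

If $X=Q$, the trajectory reaches $\partial Q$ before time $\ell$. There $-V$ points strictly outwards, so the first hitting time is continuous in $x$. We take $H$ to be the flow stopped at that time. $\square$

The next theorem shows that monotonicity cannot be omitted from our main result.

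**Theorem 2.4.** *Let $X=Q$ and assume (R). Then $\mathcal F$ has a normalized description, with two inequalities and a nonmonotonic norm, for which $\bar\rho\le1+2\sqrt n$.*

*Proof.* Put $C=1+2\sqrt n$. By (R), there is $a\in Q$ with $r(a)<0$. Choose a smooth function $u\ge1$ equal to $1+|x-a|$ on $\Omega$. By (R) and compactness, there is $\delta>0$ such that each $x\in Q$ with $0<r(x)\le\delta$ has a unit direction $d\in T_Q(x)$ with $\nabla r(x)^Td\le-\delta$. Let $c=C/\delta$ and

$$g_1=cr,\qquad g_2=cr-u,\qquad\|y_1,y_2\|=\max\{|y_1-y_2|,\ \eta|y_2|\},$$

where $0<\eta<1$ is chosen so that $\eta g_2\le1$ on $Q$. This is a description of $\mathcal F$, and $\phi=\min\{cr,u\}\le C$ on $\Omega$.

Let $x\in\Omega$. If $u(x)\le cr(x)$, the unit direction towards $a$ gives $D\phi\le-1$. Otherwise $r(x)<\delta$, and some unit direction gives $D\phi\le-c\delta\le-1$. Thus $\nu\ge1$. Divide both constraints by $C$ and apply Proposition 2.1. $\square$

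## 3 A lower bound for all monotonic descriptions

We now prove the main result. Three propositions convert a Turing machine into a matrix, then a simplicial complex, and finally a constraint.

A *configuration* of a deterministic one-tape machine $\mathcal M$ consists of any state and any two-sided infinite tape, with the head at the origin. Let $\operatorname{time}(\mathcal M)$ be the supremum of the number of steps performed, over all initial configurations. By compactness, it is infinite exactly when some configuration runs forever.

We use the following known results.

**(A)** (Hooper [10].) No algorithm decides whether a given machine has a configuration that runs forever.

**(B)** (Higman [9].) Every finitely generated, recursively presented group embeds in a finitely presented group.

**(C)** (See [1].) First-order sentences about the ordered field of real numbers are decidable. A semialgebraic $C^1$ function has finitely many critical values.

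**(D)** (The $s$-cobordism theorem [12, 14], in its relative form.) Let $W$ be a compact connected smooth cobordism of dimension at least six between manifolds with boundary $M_0,M_1$, with a product structure near its lateral boundary. Suppose that both inclusions $M_i\subset W$ are homotopy equivalences and that the Whitehead torsion of $M_1\subset W$ vanishes. Then $W\cong M_1\times[0,1]$, compatibly with that structure near the lateral boundary.

**(E)** (Kwun and Szczarba [13], Chapman [3].) The product of a homotopy equivalence of finite complexes with the identity of a circle has zero Whitehead torsion. Whitehead torsion is invariant under homeomorphisms.

Let $\mathfrak S_3$ be the symmetric group on three letters. By (B), we may fix a finitely presented group $G$ containing the wreath product

$$\mathfrak S_3\wr\mathbb Z=\Big(\bigoplus_{l\in\mathbb Z}\mathfrak S_3\Big)\rtimes\langle s\rangle .$$

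We also fix words in the generators of $G$ for a finite generating set of this subgroup.

**Proposition 3.1.** *From a machine $\mathcal M$ with $k$ states, one can compute a $k\times k$ matrix $S$ over the group ring $\mathbb ZG$ such that, for each integer $N\ge1$,*

$$S^N=0\iff N>\operatorname{time}(\mathcal M).$$

*Proof.* Encode the tape symbols as blocks of $d$ bits, and let the machine halt on unused blocks. This does not change $\operatorname{time}(\mathcal M)$.

Since $\mathbb Q\mathfrak S_3\cong\mathbb Q\times\mathbb Q\times M_2(\mathbb Q)$, this algebra contains matrix units $E_{ab}$, for $a,b\in\{0,1\}$. Write $E^{(l)}_{ab}$ for those of the $l$th copy of $\mathfrak S_3$.

The wreath product acts on the right on the rational vector space with basis $\{0,1\}^{\mathbb Z}$. The element $s$ shifts the tape, and the $l$th copy of $\mathfrak S_3$ acts on bit $l$ by its two-dimensional representation. Thus $E^{(l)}_{ab}$ replaces bit $l$ by $b$ if that bit is $a$, and annihilates the tape otherwise.

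To an instruction that reads the block $a$, writes the block $b$ and moves the head, assign

$$E^{(0)}_{a_0b_0}\cdots E^{(d-1)}_{a_{d-1}b_{d-1}}\,s^{\pm d},$$

with the sign given by the move. Let $S_{ij}$ be the sum of these elements over the instructions leading from state $i$ to state $j$. Acting on row vectors, $S$ sends a configuration to its successor, or to zero if there is none. Hence a run of $N$ steps implies $S^N\ne0$.

Conversely, suppose that $S^N\ne0$. Then some product of $N$ instruction elements, with matching consecutive states, is nonzero. Move all powers of $s$ to the right. At each visited site $l$ there remains a nonzero product of matrix units, which is a single unit $E^{(l)}_{a_lb_l}$. The whole product therefore does not annihilate a tape carrying the bits $a_l$. On this tape the machine performs those $N$ instructions.

Finally, multiply $S$ by a positive integer to clear denominators. $\square$

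**Proposition 3.2.** *From $\mathcal M$ one can compute a finite connected three-dimensional simplicial complex $K$, a two-dimensional subcomplex $A$, and a piecewise linear map $\zeta:K\to\mathbb R/\mathbb Z$ with these properties.*

*(i) If $\operatorname{time}(\mathcal M)<\infty$, the inclusion $A\subset K$ is a homotopy equivalence.*

*(ii) Suppose that a homotopy deforms the identity of $K$ to a map into $A$. If, along the path of each point, a continuous real lift of $\zeta$ never exceeds its initial value by more than $w$, then $\operatorname{time}(\mathcal M)\le w$.*

*Proof.* Let $L$ be a finite connected two-dimensional complex with fundamental group $G$, and let $L^1$ be its one-skeleton. Put

$$A=(L\times\{0\})\cup(L^1\times\mathbb R/\mathbb Z),$$

and let $\zeta$ be the second projection. The fundamental group of $A$ is $\Gamma=G\times\langle z\rangle$, where $z$ is the circle factor. For $\alpha\in\Gamma$, let $\deg\alpha$ be its exponent of $z$.

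Attach two-spheres $\Sigma_1,\dots,\Sigma_k$ at a base vertex of $L\times\{0\}$, with $\zeta=0$ on them. Then attach three-cells $D_1,\dots,D_k$ along maps representing the elements

$$\Sigma_i-z\sum_jS_{ij}\Sigma_j$$

of the second homotopy group.

Explicitly, pinch the attaching sphere to a tree with spheres at its ends. One of these maps onto $\Sigma_i$. Each of the others corresponds to a term of some $S_{ij}$. It is reached along $z$ followed by a loop in $L\times\{0\}$, and it maps to $\Sigma_j$ with the required degree. The real lift of $\zeta$ on the attaching sphere has values in $[0,1]$, and we extend it over $D_i$ with values in $[0,1]$. Using simplicial attaching maps and simplicial mapping cones, we obtain $K$ and $\zeta$ by a finite procedure.

The group of $K$ is still $\Gamma$. Let $\widetilde K$ be the universal cover, and let $\widetilde A$ be the preimage of $A$. The relative cellular chain complex lies in dimensions three and two, and its boundary map on row vectors is

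$$(\mathbb Z\Gamma)^k\longrightarrow(\mathbb Z\Gamma)^k,\qquad c\longmapsto c(I-zS).$$

If $\operatorname{time}(\mathcal M)$ is finite, then $S$ is nilpotent and $I-zS$ is invertible. Whitehead's theorem gives (i).

For (ii), lift $\zeta$ to $\tilde\zeta:\widetilde K\to\mathbb R$. Choose the lifts of the cells so that $\tilde\zeta=0$ on $\Sigma_i$ and $\tilde\zeta\ge\deg\alpha$ on $\alpha D_j$. The lifted homotopy moves $\Sigma_i$ into $\widetilde A$ within $\{\tilde\zeta\le w\}$. It therefore takes place in the subcomplex $K_w$ obtained by deleting the open cells $\alpha D_j$ with $\deg\alpha>w$.

So the class of $\Sigma_i$ vanishes in $H_2(K_w,\widetilde A)$. This means that the $i$th unit row satisfies

$$e_i=c(I-zS),\qquad c=\sum_{l\le w}c_lz^l,$$

where the sum is finite and $c_l\in(\mathbb ZG)^k$. Comparing coefficients, from the lowest power upwards, gives $c_l=0$ for $l<0$ and $c_l=e_iS^l$ for $l\ge0$. Thus $e_iS^l=0$ for all $l>w$. Since $i$ is arbitrary, Proposition 3.1 gives (ii). $\square$

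For $t\in\mathbb R/\mathbb Z$, write $\gamma(t)=\frac34(\cos2\pi t,\sin2\pi t)$.

**Proposition 3.3.** *Let $n\ge8$. From $\mathcal M$ one can compute a polynomial $r\in\mathbb Z[x_1,\dots,x_n]$, even in $x_n$ and with negative definite highest-degree form, such that $W=\{x\mid r(x)\ge0,\ x_n\ge0\}$ has these properties.*

*(i) $W\subset(-1,1)^{n-1}\times[0,3/5)$, and $\nabla r\ne0$ wherever $r=0$.*

*(ii) There are continuous maps $\sigma:K\to\{r>0,\ x_n>0\}$ and $\beta:W\to K$ such that $\beta\circ\sigma$ is the identity, $\beta(x)\in A$ whenever $x_n\le1/3$, and*

$$|(x_1,x_2)-\gamma(\zeta(\beta(x)))|<1/10\quad\text{on }W. \tag{6}$$

*(iii) If $\operatorname{time}(\mathcal M)<\infty$, there is a restoring field for $r$ with $X=Q$.*

*Proof.* **Step 1: embedding the complex.** Let $m=n-1\ge7$, with coordinates $u$ in $\mathbb R^m$. Consider the map

$$K\to\mathbb R^m,\qquad y\mapsto(\gamma(\zeta(y)),\tfrac12,0,\dots,0,\tfrac12).$$

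Subdivide $K$ finely, making $A$ a full subcomplex. Move the images of the vertices slightly, to rational points in general position, keeping those of $A$ in the hyperplane $u_m=1/2$ and placing the others above it. Two simplices have at most eight vertices together, at most six of them in $A$, so these vertices can be made affinely independent. We obtain a piecewise linear embedding at distance less than $1/20$ from the displayed map. Identify $K$ with its image.

Let $Y$ consist of $K$ and the vertical segments from $A$ down to $u_m=0$. Let $\widehat Y$ be the union of $Y$ and its reflection in that hyperplane. Triangulate $[-1,1]^m$ with rational vertices and mesh less than $1/20$, with $\widehat Y$ a full subcomplex. The open star $U$ of $\widehat Y$ retracts onto $\widehat Y$, moving points by less than $1/20$.

On $U\cap\{u_m\ge0\}$, follow this retraction by the map that pushes the vertical segments up to $A$. This defines a retraction $\beta_0$ onto $K$. It takes points with $u_m\le1/3$ into $A$ and satisfies the analogue of (6). On $U$ we also have $2/5<u_3<3/5$ and $|u_m|<3/5$.

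**Step 2: thickening.** Write $\widehat Y$ as a finite union of rational polytopes $B_j$, the family being invariant under the reflection. Put

$$\theta_0(u)=\prod_j\operatorname{dist}(u,B_j)^2.$$

This function is semialgebraic, coercive and even in $u_m$, and its gradient is locally Lipschitz. By (C), we can find by trial a rational $\varepsilon>0$ such that $\{\theta_0\le\varepsilon\}\subset U$ and $(0,\varepsilon]$ contains no critical value. Define

$$Z=\{\theta_0\le\varepsilon,\ u_m\ge0\},\qquad Z_0=Z\cap\{\theta_0=\varepsilon\},\qquad Z_1=Z\cap\{u_m=0\}.$$

By evenness, $\nabla\theta_0$ is tangent to the hyperplane $u_m=0$. Thus $Z$ is a compact semialgebraic $C^1$ manifold with corners, whose boundary is $Z_0\cup Z_1$. The flow of $\nabla\theta_0/|\nabla\theta_0|^2$ gives

$$Z\setminus Y\cong Z_0\times(0,\varepsilon],$$

compatibly with the hyperplane.

In particular, $Z$ deforms into arbitrarily small neighborhoods of $Y$, keeping $Y$ fixed. Since $Y$ is a polyhedron, it is a deformation retract of $Z$. Likewise, $Y\cap\{u_m=0\}$ is a deformation retract of $Z_1$. Since $Y$ has codimension at least four, its removal affects neither connectedness nor the fundamental group. So $Z_0$ is connected, and $\pi_1(Z_0)\to\pi_1(Z)$ is an isomorphism.

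Suppose that $\operatorname{time}(\mathcal M)<\infty$. By Proposition 3.2(i), $Z_1\subset Z$ is a homotopy equivalence. Poincaré-Lefschetz duality gives

$$H_j(Z,Z_0;\mathbb Z\Gamma)\cong H^{m-j}(Z,Z_1;\mathbb Z\Gamma)=0$$

for all $j$. Hence $Z_0\subset Z$ is also a homotopy equivalence.

**Step 3: the polynomial.** Define

$$\Pi(x)=(x_1,x_2,x_3^2+x_4^2,x_5,\dots,x_n),\qquad\theta=\theta_0\circ\Pi .$$

Over $U$, the map $\Pi$ is a trivial smooth circle bundle, and $\Pi^{-1}(U)\subset(-1,1)^n$.

We seek a rational polynomial $r$, even in $x_n$ and with negative definite highest-degree form, such that each function

$$r_\lambda=(1-\lambda)(\varepsilon-\theta)+\lambda r,\qquad0\le\lambda\le1,$$

is positive on $\Pi^{-1}(Y)$, is negative outside $\Pi^{-1}(U)$, and has zero as a regular value.

Such a polynomial exists. Approximate $\varepsilon-\theta$ closely in $C^1$ on the ball of radius $3n$ by a rational polynomial even in $x_n$, and subtract $(|x|/2n)^{2D}$ with $D$ large. The subtracted term is small in $C^1$ on the cube and dominates outside the ball. All requirements on a given candidate are decidable by (C), so enumeration finds one. Clearing denominators gives $r$, and (i) holds.

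For (ii), take $\beta=\beta_0\circ\Pi$ and $\sigma(u)=(u_1,u_2,\sqrt{u_3},0,u_4,\dots,u_m)$.

**Step 4: the restoring field.** Put $\partial_1W=W\cap\{x_n=0\}$. Consider the time-dependent field

$$-\frac{\partial r_\lambda}{\partial\lambda}\,\frac{\nabla r_\lambda}{|\nabla r_\lambda|^2},$$

cut off, evenly in $x_n$, outside a small neighborhood of the zero sets. It is Lipschitz and symmetric, and its flow preserves the sign of $r_\lambda$. Consequently there is a homeomorphism

$$(W,\partial_0W,\partial_1W)\cong(Z,Z_0,Z_1)\times\mathbb R/\mathbb Z .$$

If $\operatorname{time}(\mathcal M)<\infty$, both faces of $W$ therefore include by homotopy equivalences. Their torsions vanish by (E).

Along the corner $C=\partial_0W\cap\partial_1W$, the gradients of $r$ and $x_n$ are nonzero and orthogonal. A neighborhood of $C$ in $W$ is thus $C\times[0,\eta)^2$, with $r$ and $x_n$ as its last two coordinates. There the trajectories of $\partial/\partial x_n-\partial/\partial r$ are segments running from $\partial_1W$ to $\partial_0W$.

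Remove the wedge $r+x_n<\eta/2$ of this neighborhood. This changes neither the homotopy types nor the torsion. It leaves a cobordism on which the segments define a product structure near the lateral boundary. By (D), the structure extends over the cobordism.

After restoring the wedge, we have a nonvanishing smooth field on $W$ that is transversal to both faces, and all its trajectories run from $\partial_1W$ to $\partial_0W$. By (i), $W$ meets $\partial Q$ only in the relative interior of the bottom facet. So this field, normalized to unit length, is restoring. $\square$

**Theorem 3.4.** *Let $n\ge8$, and let $X=Q$ or $X=\mathbb R^n$. An algorithm assigns to each Turing machine $\mathcal M$ a polynomial $p\in\mathbb Z[x_1,\dots,x_n]$ satisfying (R), such that $\mathcal F=\{x\in X\mid p(x)\le0\}$ has these properties.*

*(i) Every normalized monotonic description of $\mathcal F$ satisfies*

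$$\bar\rho\ge\operatorname{time}(\mathcal M).$$

*(ii) If $\operatorname{time}(\mathcal M)<\infty$, then $\rho^*(\mathcal F)<\infty$. For $X=Q$, a finite critical parameter is obtained by multiplying $p$ by a polynomial positive on $Q$.*

*Proof.* Let $r$, $W$, $\sigma$ and $\beta$ be as in Proposition 3.3.

**The box.** Take $p=r$. Condition (R) follows from Proposition 3.3(i) and evenness. Part (ii) follows from Proposition 3.3(iii) and Theorem 2.2.

For (i), let $V$ be any restoring field, let $\ell$ be its length, and take $H$ from Proposition 2.3. Then

$$(y,t)\longmapsto\beta(H(\sigma(y),t)) \tag{7}$$

is a homotopy starting at the identity of $K$. The point $H(\sigma(y),\ell)$ lies in $W\cap\partial Q$, so its last coordinate is zero. Thus (7) ends in $A$.

By (6), $|(x_1,x_2)|>13/20>1/3$ on $W$. Along a path of length at most $\ell$, the polar angle of $(x_1,x_2)$ therefore changes by at most $3\ell$. Also by (6), this angle stays within $\pi/2$ of $2\pi\zeta(\beta(x))$. Hence a real lift of $\zeta$ changes along (7) by at most

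$$\frac{3\ell+\pi}{2\pi}\le\frac{\ell+1}{2}.$$

Proposition 3.2(ii) gives $\operatorname{time}(\mathcal M)\le(\ell+1)/2$. So the time is a nonnegative integer, and $\ell\ge\operatorname{time}(\mathcal M)$. Theorem 2.2 now proves (i), also in the case that no restoring field exists.

**The whole space.** We send the bottom facet to infinity by

$$\Psi(x)=\frac{(x_1,\dots,x_{n-1},1)}{3x_n},$$

a diffeomorphism of $\{x_n\ne0\}$ onto itself. If $r$ has degree $2D$, let

$$p(v)=(3v_n)^{2D}\,r\Big(\frac{v_1}{v_n},\dots,\frac{v_{n-1}}{v_n},\frac1{3v_n}\Big).$$

This is an integer polynomial with $p(-v)=p(v)$. On $v_n=0$ it equals the highest-degree form of $r$ at $(3v_1,\dots,3v_{n-1},1)$, so it is negative there. Consequently $p$ satisfies (R), and $\{p\ge0\}$ is the disjoint union of the closed sets $W'=\Psi(W\setminus\partial_1W)$ and $-W'$.

If the time is finite, carry the field of Proposition 3.3(iii) to $W'$ by $\Psi$, and then to $-W'$ by symmetry. A trajectory starting in $W\setminus\partial_1W$ reaches $\partial_0W$ along a compact arc that avoids $\partial_1W$. Thus the transported field, normalized to unit length, is restoring. This proves (ii).

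For (i), take any restoring field for $p$, with length $\ell$ and associated map $H$. Paths of $H$ that start in $W'$ stay there. Replace (7) by

$$(y,t)\longmapsto\beta\big(\Psi^{-1}(H(\Psi(\sigma(y)),t))\big).$$

If $x\in W$ and $x_n>1/3$, then $\Psi(x)\in\operatorname{int}Q$. Hence this homotopy also ends in $A$. For $x_n>0$, the map $\Psi$ preserves the polar angle of the first two coordinates. On $W'$ we have

$$|(v_1,v_2)|>\frac{13/20}{9/5}>\frac13 .$$

The estimate used for the box applies unchanged and gives $\ell\ge\operatorname{time}(\mathcal M)$. $\square$

Let $\operatorname{size}(p)$ be the number of bits needed to write an integer polynomial $p$.

**Corollary 3.5.** *Let $n\ge8$, and let $X=Q$ or $X=\mathbb R^n$. For every computable function $\Phi:\mathbb N\to\mathbb N$, there is an integer polynomial $p$ in $n$ variables, satisfying (R), such that $\mathcal F=\{x\in X\mid p(x)\le0\}$ obeys*

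$$\Phi(\operatorname{size}(p))<\rho^*(\mathcal F)<\infty .$$

*Moreover, no algorithm decides, for integer polynomials satisfying (R), whether $\rho^*(\mathcal F)$ is finite.*

*Proof.* Suppose the first assertion fails for some $\Phi$. Given $\mathcal M$, compute $p$ by Theorem 3.4 and put $N=\Phi(\operatorname{size}(p))$. Then $\operatorname{time}(\mathcal M)$ is finite exactly when it is at most $N$. This can be tested, because the first $N+1$ steps depend only on the initial state and finitely many tape cells. We obtain a contradiction with (A). The second assertion follows directly from Theorem 3.4 and (A). $\square$

The Lagrange multipliers do not detect this lower bound. On the box, the constraint $\tanh(cp)\le0$ is a normalized description for every $c>0$. For objectives with $|\nabla f|\le1$, its multipliers at all KKT points are $O(1/c)$. Nevertheless, by Proposition 2.1, for every $\rho<\operatorname{time}(\mathcal M)$ some linear objective in this class has an infeasible stationary point, and some convex one has an infeasible strict local minimizer.

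These objectives depend on the description and on $\rho$, so the theorem concerns constraints chosen before the objective. It does not cover reformulations that add or change variables, dimensions below eight, or compact feasible sets when $X=\mathbb R^n$.
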